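# Short Proofs for Composable Core-sets in Diversity and Coverage Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Indyk, Mahabadi, Mahdian and Mirrokni (PODS 2014) constructed composable core-sets for ten diversity measures in metric spaces, and ruled them out for maximum $k$-coverage. We give short, self-contained proofs of both results.

For eight of the measures we obtain core-sets of size $k$ with constant approximation factors. For the other two, remote-pseudoforest and remote-matching, we obtain constant factors in place of $O(\log k)$. Their size is $k$ if the core-sets together contain at least $2k$ points, and $2k$ without that condition. We show that the unconditional size $k$ originally claimed for these two measures is impossible when blocks may overlap. The bound $2k$ answers a question of Mahabadi and Narayanan. For coverage, a variance computation shows that no core-set whose size depends only on $k$ achieves factor $\sqrt{k}/2$, for any $k\ge2$.

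**Keywords:** Core-set; Diversity; Dispersion; Maximum coverage

## 1. INTRODUCTION

A data set that is too large for one machine can be cut into blocks, with each block replaced by a few of its own points. If the retained points always contain a good solution for the whole data set, the selection rule is a *composable core-set*. Such a rule yields streaming algorithms, map-reduce algorithms and data structures for diverse near neighbor search [8].

Indyk et al. [8] studied this notion for the task of choosing $k$ items that are as diverse as possible. They have two main results. The first is a table of core-sets for the ten distance-based measures of [5]. The second, their Theorem 1, says that maximum $k$-coverage has no core-set of size $k^\beta$ with factor below $\sqrt k/\log k$, for any constant $\beta$. This paper proves both by simpler arguments, and corrects two rows of the table.

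**Our results.** Table 1 lists the measures and the factors we prove (Theorem 1).

| Problem | Diversity of a $k$-set $A$ | Factor in [8] | Factor here | Size |
|---|---|---|---|---|
| Remote-edge | smallest pairwise distance | 3 | 3 | $k$ |
| Remote-cycle | shortest tour | $O(1)$ | 3 | $k$ |
| Remote-tree | lightest spanning tree | 6 | 4 | $k$ |
| Remote $t$-trees | lightest spanning forest of $t$ trees | 6 | 4 | $k$ |
| Remote $t$-cycles | shortest $t$ tours partitioning $A$ | $O(1)$ | 5 | $k$ |
| Remote-matching | lightest perfect matching | $O(\log k)$ | 4 | $k^*$ or $2k$ |
| Remote-pseudoforest | $\sum_{p\in A}dist(p,A\setminus\{p\})$ | $O(\log k)$ | 8 | $k^*$ or $2k$ |
| Remote-clique | sum of pairwise distances | 51 | 12 | $k$ |
| Remote-star | lightest spanning star | $O(1)$ | 24 | $k$ |
| Remote-bipartition | lightest bisection | $O(1)$ | 24 | $k$ |

*Table 1: The starred size applies when the union of the core-sets has at least $2k$ points. This holds, for example, whenever two of the blocks are disjoint.*

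The starred condition is not stated in [8], but the proof there needs it: it runs the Prefix algorithm of [5], which requires $2k$ input points, on the union of the core-sets. Appendix A shows that without the condition, and with overlapping blocks as allowed in [8], size $k$ forces a factor $\Omega(k)$ for both measures (for even $k$).

For coverage, Theorem 2 excludes the factor $\sqrt k/2$ for every size bound depending only on $k$. This contains the theorem of [8] as soon as $\log k\ge2$. That theorem is asymptotic, and its proof takes $k$ to be a large square.

**Our techniques.** We move the points of an optimal solution to nearby core-set points. The only difficulty is that two of them may land on the same point.

- For the first seven measures we allow collisions. One inequality bounds the cost of moving, and it remains to show that repeated points cannot increase the diversity by much. This removes the Prefix algorithm and its analysis.
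- For the last three measures we move only half of the optimal solution. Every point then has a free target, so collisions never occur. This removes local search and the matching and exchange arguments of [8].
- For coverage we draw all the hard instances from one random partition. This removes the graph on instances, the selection of good neighbors and the tail bounds of [8].

**Related Work.**

*Diversity core-sets:* Mapping the optimum to nearby core-set points is the method of [8]. Our treatment of edges, trees and cycles only streamlines the shortcutting argument found in [8, 1, 4]. Aghamolaei et al. [1] obtained the factors 3 and 4 for remote-cycle and remote-tree. They also obtained $6+\epsilon$, $12$ and $18$ for remote-clique, remote-star and remote-bipartition (see the table in [4]). These last three constants are smaller than ours. Our algorithm for those measures is a truncation of the greedy algorithm of Hassin, Rubinstein and Tamir [7].

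*Matching and pseudoforest:* Mahabadi and Narayanan [9] obtained factor $O(1)$ with size $3k$ for remote-matching, and factor $O(1/\epsilon)$ with size $O(k^{1+\epsilon})$ for remote-pseudoforest. They asked whether size $O(k)$ suffices for the latter. Cancelling repeated points and refilling with close pairs is their idea. We observe that any $2k$ points already supply the pairs. For pseudoforest, their core-set stores two large, well-separated sets. We instead keep the emptier half of a family of disjoint balls, a device from [5] that is also used in [10]. Applying it in the analysis, to balls of unequal radii, is what avoids the logarithm.

*Coverage:* Our instances have the same form as those of [8]. Hiding one valuable set among look-alikes on each machine is a standard plan for communication lower bounds, which Assadi and Khanna [2] apply to coverage. The order $\sqrt k$ agrees with the guarantee that Barbosa et al. [3] prove for the greedy algorithm on arbitrary partitions.

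## 2. PRELIMINARIES

Throughout, $k\ge2$ and $1\le t<k$, and $k$ is even for remote-matching. Point sets are finite subsets of a metric space $(\Delta,dist)$. A tour on one point has length zero, and a tour on two points uses their edge twice. A bisection has parts of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$, and its weight is the sum of the distances between the parts.

*Definition 1.* For $|S|\ge k$, let $div_k(S)$ be the largest value of $div(A)$ over the $k$-subsets $A$ of $S$.

*Definition 2* ([8]). A map $c$ with $c(S)\subseteq S$ is an *$\alpha$-composable core-set* if all blocks $S_1,\dots,S_L$ with $|S_i|\ge k$, disjoint or not, satisfy

$$div_k(S_1\cup\dots\cup S_L)\le\alpha\cdot div_k\big(c(S_1)\cup\dots\cup c(S_L)\big).\tag{1}$$

It has *size* $s$ if $|c(S)|\le s$ for every $S$.

We use two greedy algorithms. Ties are broken by any fixed rule.

### 2.1 GMM Algorithm

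**Algorithm 1** (GMM [6, 11]). *Input:* a set $S$ of $n\ge k$ points.

1. Choose any point of $S$.
2. Repeat $k-1$ times: choose a point farthest from those already chosen.

The running time is $O(kn)$. The distance from each new point to the earlier ones never increases from one step to the next. So if $r$ is the last such distance, the chosen points are pairwise at least $r$ apart, and every point of $S$ is within $r$ of one of them.

### 2.2 Pairs Algorithm

**Algorithm 2** (PAIRS). *Input:* a set $S$ of $n\ge k$ points.

1. Repeat $\lceil k/4\rceil$ times: choose a farthest pair among the points not yet chosen.
2. Choose arbitrary further points until there are $k$.

Step 1 chooses $2\lceil k/4\rceil\le k$ points. The running time is $O(kn^2)$.

## 3. COMPOSABLE CORE-SETS FOR DIVERSITY MAXIMIZATION

**THEOREM 1.** *The following hold with the factors in Table 1.*

1. *GMM is a composable core-set of size $k$ for remote-edge, remote-cycle, remote-tree, remote $t$-trees and remote $t$-cycles.*
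2. *For remote-matching and remote-pseudoforest, GMM satisfies (1) whenever the union of its outputs has at least $2k$ points. Padding its output arbitrarily to $\min(2k,|S|)$ points gives a composable core-set with no such condition.*
3. *PAIRS is a composable core-set of size $k$ for remote-clique, remote-star and remote-bipartition.*

Fix the blocks $S_i$ and their core-sets $T_i\subseteq S_i$. Write $S=\bigcup_i S_i$, $T=\bigcup_iT_i$ and $D=div_k(T)$. Let $O$ be an optimal $k$-subset of $S$. In Sections 3.1–3.3 we assume only that $T_i$ contains $GMM(S_i)$.

### 3.1 Moving the Optimum, and Remote Edge

Each of the first seven measures is the least weight of a graph from a fixed family of loopless multigraphs on the $k$ points. For remote-pseudoforest, the family consists of the graphs in which each point chooses one edge to another point. These definitions extend to multisets, with the copies of a point treated as separate vertices at distance zero.

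Every graph in the family has between $e$ and $\kappa e$ edges, where:

| | edge | cycle | $t$-trees | $t$-cycles | matching | pseudoforest |
|---|---|---|---|---|---|---|
| $e$ | $1$ | $k$ | $k-t$ | $k-t$ | $k/2$ | $k$ |
| $\kappa$ | 1 | 1 | 1 | 2 | 1 | 1 |

Remote-tree is the case $t=1$ of $t$-trees. For $t$-cycles, note that a tour on $j$ vertices has between $j-1$ and $2(j-1)$ edges.

Let $\rho$ be the largest number such that some $k$ points of $T$ are pairwise at least $\rho$ apart. Evaluating $div$ on those points gives

$$e\rho\le D.\tag{2}$$

**LEMMA 1.** *There is a multiset $M$ of $k$ points of $T$ with $div_k(S)\le div(M)+2\kappa D$.*

PROOF. By Section 2.1, every point of $S$ is within $\rho$ of $T$. Move each point of $O$ to a nearest point of $T$, and call the result $M$. The optimal graph on $M$, drawn on $O$ instead, has at most $\kappa e$ edges, and each grows by at most $2\rho$. Now apply (2). □

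Fix this $M$, and let $A$ be a $k$-subset of $T$ containing all its points. It remains to bound $div(M)$.

**COROLLARY 1.** *For remote-edge, $div_k(S)\le3D$.*

PROOF. Either $M$ repeats a point and $div(M)=0$, or $M=A$ and $div(M)\le D$. □

### 3.2 Remote Trees and Remote Cycles

**LEMMA 2.** *We have $div(M)\le D$ for remote-cycle and $t$-cycles, and $div(M)\le2D$ for remote-tree and $t$-trees.*

PROOF. Write $cyc_t$ and $tree_t$ for the two kinds of measure. Take $t$ optimal tours on $A$, skip the points not in $M$, and visit the copies of each point consecutively. If fewer than $t$ tours remain, detach vertices as one-vertex tours until there are $t$. No step increases the length, so $cyc_t(M)\le cyc_t(A)$. This proves the first bound.

Deleting an edge of a tour leaves a tree, and walking around a tree gives a tour of at most twice its weight. Hence
$$tree_t(M)\le cyc_t(M)\le cyc_t(A)\le2\,tree_t(A),$$
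which proves the second. □

Lemmas 1 and 2 give the factors 3, 5 and 4 for cycles, $t$-cycles and trees. This completes part 1 of Theorem 1.

### 3.3 Remote Matching and Remote Pseudoforest

**LEMMA 3.** *For remote-matching, if $|T|\ge2k$ then $div(M)\le2D$.*

PROOF. Let $F$ be the set of points that occur an odd number of times in $M$. Then $|F|$ is even, and matching copies to each other gives $div(M)\le div(F)$.

While $|F|<k$, the set $T\setminus F$ has at least $k$ points. By the definition of $\rho$, two of them, $a$ and $b$, are within $\rho$ of each other. Add them to $F$.

This lowers $div(F)$ by at most $\rho$. Indeed, a perfect matching of the enlarged set either contains $ab$, which we delete, or contains edges $aa'$ and $bb'$, which we replace by $a'b'$. Either way we obtain a perfect matching of the old set that is heavier by at most $dist(a,b)$.

After at most $k/2$ steps, $F$ is a $k$-subset of $T$. So $div(M)\le D+k\rho/2\le2D$ by (2). □

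**LEMMA 4.** *For remote-pseudoforest, if $|T|\ge2k$ then $div(M)\le6D$.*

PROOF. We start with a claim.

*Claim 1.* Split a family of at most $k$ disjoint open balls, centered at points of $T$, into two groups. Then one group has total radius at most $D$.

One of the groups covers at most half of $T$, so at least $k$ points of $T$ lie outside its balls. Use such points to extend its centers to a $k$-set. In this set, the nearest neighbor of each center lies outside that center's ball. The diversity of the set is therefore at least the total radius of the group, and the claim follows.

Let $F$ be the set of distinct points of $M$. If $|F|=1$ then $div(M)=0$. Otherwise put $r_p=\frac12dist(p,F\setminus\{p\})$ for $p\in F$. The open balls $B(p,r_p)$ are disjoint. Also $div(M)\le2\sum_{p\in F}r_p$, because repeated points contribute zero.

Applying Claim 1 to the two balls of radius $r_p$ around $p$ and its nearest neighbor in $F$ gives $r_p\le D$. Now deal the balls $B(p,r_p)$ into two groups, always adding to the group of smaller total radius. The two totals differ by at most $D$, and by Claim 1 one of them is at most $D$. Hence $\sum_p r_p\le3D$. □

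With Lemma 1, these bounds give the factors 4 and 8 whenever $|T|\ge2k$. If the core-sets are padded to $\min(2k,|S_i|)$ points, then either $|T|\ge2k$, or $T_i=S_i$ for all $i$ and nothing is lost. This proves part 2.

### 3.4 Remote Clique, Remote Star and Remote Bipartition

Now let $T_i=PAIRS(S_i)$. Write $avg(X)$ for the mean distance between distinct points of $X$, and let $\mu$ be its maximum over the $k$-subsets of $T$. Put $h=\lfloor k/2\rfloor+1$.

**LEMMA 5.** *Every $k$-subset $X$ of $S$ has $avg(X)\le12\mu$.*

PROOF. We first show that discarded points have many nearby substitutes.

*Claim 2.* Every point of $S_i\setminus T_i$ is within $4\mu$ of at least $h$ points of $T_i$.

Let $w$ be the length of the last pair chosen from $S_i$. The earlier pairs are at least as long. By the triangle inequality, the distances from any point to the two ends of a pair sum to at least $w$. So the distances from any point of $T_i$ to the others sum to at least $kw/4$, and $\mu\ge avg(T_i)\ge w/4$.

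Just before the last pair was chosen, fewer than $k/2$ points had been taken, and the remaining set had diameter $w$. That set contains $S_i\setminus T_i$ and more than $k/2$ points of $T_i$. This proves the claim.

A random $h$-subset of $X$ has expected mean distance $avg(X)$, so some $h$-subset $X'$ has $avg(X')\ge avg(X)$. Leave the points of $X'\cap T$ in place. Move the others, one at a time, to unoccupied points of $T$ within distance $4\mu$. Claim 2 allows this, since at most $h-1$ points are occupied at each step.

We obtain an $h$-subset $Y$ of $T$ with $avg(X)\le avg(Y)+8\mu$. Extending $Y$ to $k$ points of $T$ shows that
$$\binom h2avg(Y)\le\binom k2\mu\le4\binom h2\mu,$$
where the last step uses $h\ge(k+1)/2$. So $avg(Y)\le4\mu$. □

The remote-clique value of a $k$-set $X$ is $\binom k2avg(X)$, so Lemma 5 gives the factor 12.

**COROLLARY 2.** *For remote-star and remote-bipartition, $div_k(S)\le24D$.*

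PROOF. Let $j=1$ for stars and $j=\lfloor k/2\rfloor$ for bisections. Then $div(X)=j(k-j)\,b(X)$, where $b(X)$ is the least mean cross distance over the splits of $X$ into parts of sizes $j$ and $k-j$. By Lemma 5 it suffices to show that
$$b(X)\le avg(X)\le2b(X).$$

The first inequality follows by averaging over all splits. For the second, take the best split. Average the inequality $dist(x,x')\le dist(x,y)+dist(y,x')$ over distinct $x,x'$ in one part and $y$ in the other. This shows that the pairs inside either part have mean length at most $2b(X)$. The crossing pairs have mean length $b(X)$. □

This completes the proof of Theorem 1.

## 4. NON-EXISTENCE OF CORE-SETS FOR MAX $k$-COVERAGE

Here the items are finite sets, and the diversity of $k$ items is the size of their union.

**THEOREM 2.** *For all integers $k\ge2$ and $s\ge1$, max $k$-coverage has no $\alpha$-composable core-set of size $s$ with $\alpha\le\sqrt k/2$.*

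PROOF. Let $c$ be any selection rule of size $s$. Put $q=\lceil\sqrt k\rceil$ and $m=4k^2s^2$. Partition a ground set of size $(q-1+k)m$ uniformly at random into a part $Z$ of size $(q-1)m$ and parts $R_1,\dots,R_k$ of size $m$. Let the block $I_i$ consist of all $m$-subsets of $Z\cup R_i$. The sets $R_1,\dots,R_k$ are then available, and they cover $km$ elements.

Condition on the set $Z\cup R_i$. This determines $c(I_i)$, while $R_i$ remains a uniformly random $m$-subset of these $qm$ elements. For $A\in c(I_i)$, the count $|A\cap R_i|$ is a sum of $m$ negatively correlated indicators, each of mean $1/q$. It has mean $m/q$ and variance at most $m$, so its expected deviation from $m/q$ is at most $\sqrt m$. Hence
$$X=\sum_{i=1}^k\ \sum_{A\in c(I_i)}\Big|\,|A\cap R_i|-\frac mq\Big|$$
has expectation at most $ks\sqrt m=m/2$. Fix a partition with $X\le m/2$.

Outside $Z$, a set $A\in c(I_i)$ covers only $A\cap R_i$. So any $k$ sets from the core-sets cover at most
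$$|Z|+\frac{km}q+X\le\Big(2\sqrt k+\frac{(q-\sqrt k)^2}{q}-\frac12\Big)m<2\sqrt k\,m$$
elements, since $0\le q-\sqrt k<1$ and $q\ge2$. The ratio of $km$ to this number exceeds $\sqrt k/2$. □

The ground set has $O(k^3s^2)$ elements, which is polynomial in $k$ when $s=k^\beta$.

## 5. CONCLUSIONS AND OPEN PROBLEMS

Two greedy rules give constant-factor composable core-sets of size at most $2k$ for all ten measures. For coverage, no size bound depending only on $k$ gives a factor $o(\sqrt k)$.

Two questions remain. With overlapping blocks, what is the smallest size between $k+1$ and $2k$ that gives a constant factor for remote-matching and remote-pseudoforest? Can a greedy rule match the factor $6+\epsilon$ of [1] for remote-clique?

## 6. REFERENCES

[1] S. Aghamolaei, M. Farhadi, and H. Zarrabi-Zadeh. Diversity maximization via composable coresets. In *CCCG*, 2015.

[2] S. Assadi and S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. In *SODA*, 2018. arXiv:1801.02793.

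[3] R. Barbosa, A. Ene, H. L. Nguyen, and J. Ward. The power of randomization: distributed submodular maximization on massive datasets. In *ICML*, 2015. arXiv:1502.02606.

[4] M. Ceccarello, A. Pietracaprina, G. Pucci, and E. Upfal. MapReduce and streaming algorithms for diversity maximization in metric spaces of bounded doubling dimension. *PVLDB*, 2017. arXiv:1605.05590.

[5] B. Chandra and M. M. Halldórsson. Approximation algorithms for dispersion problems. *J. Algorithms*, 38(2):438–465, 2001.

[6] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

[7] R. Hassin, S. Rubinstein, and A. Tamir. Approximation algorithms for maximum dispersion. *Oper. Res. Lett.*, 21(3):133–137, 1997.

[8] P. Indyk, S. Mahabadi, M. Mahdian, and V. S. Mirrokni. Composable core-sets for diversity and coverage maximization. In *PODS*, pages 100–108, 2014.

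[9] S. Mahabadi and S. Narayanan. Improved diversity maximization algorithms for matching and pseudoforest. In *APPROX*, 2023. arXiv:2307.04329.

[10] S. Mahabadi and S. Trajanovski. Core-sets for fair and diverse data summarization. In *NeurIPS*, 2023. arXiv:2310.08122.

[11] S. S. Ravi, D. J. Rosenkrantz, and G. K. Tayi. Facility dispersion problems: heuristics and special cases. In *Algorithms and Data Structures*, pages 355–366, 1991.

## APPENDIX

## A. SIZE $k$ IS NOT ENOUGH FOR MATCHING AND PSEUDOFOREST

The following shows that the condition in part 2 of Theorem 1 cannot be dropped. It is not used in the proofs above.

**PROPOSITION 1.** *For every even $k\ge4$ there is a finite metric space in which every $\alpha$-composable core-set of size $k$ for remote-matching or remote-pseudoforest has $\alpha\ge(k-2)/8$.*

PROOF. Take $g=k/2$ clusters of $N$ points each, with distance $1/k$ inside a cluster and $1$ between clusters. Consider the blocks that have three points in the first cluster and two in each of the others. Each block has $k+1$ points. Its core-set must have exactly $k$ points, or (1) would be undefined for $L=1$.

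For fixed $k$ there are $\Theta(N^{k+1})$ blocks but only $O(N^k)$ sets of size $k$. So for large $N$, some set $T$ is the core-set of $k$ different blocks. Let $S$ be their union.

The set $T$ is a block with one point deleted. It contains $g-1$ disjoint pairs that each lie within a cluster, and at most one of its points is alone in its cluster. Thus $div(T)\le2$ for both measures.

The cluster of the deleted point is determined by $T$. So $S$ has at least $k$ points in that cluster, and $S$ meets every other cluster. Choose one point from each of the other $g-1$ clusters, and the remaining points from the large one. In this $k$-set, $g-1$ points are at distance $1$ from all the others. Hence $div_k(S)\ge(g-1)/2$ for both measures, and $\alpha\ge(g-1)/4=(k-2)/8$. □
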